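# The Strong Second Order Sufficient Condition, Constraint Nondegeneracy and Strong Regularity in Infinite Dimensional Nonlinear Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study twice continuously differentiable programs in Hilbert space with equality constraints and an operator inequality $B+g(x)\succeq0$, where $g$ is Hilbert–Schmidt valued and $B\succeq0$ has finite spectrum. At an arbitrary Karush-Kuhn-Tucker point, we prove that strong regularity is equivalent to the Aubin property, to uniform invertibility of the convex combinations of nearby Jacobians, and to an inequality between two explicit self-adjoint operators. The same two operators determine the exact Lipschitz modulus of the solution mapping. At a local minimizer, these properties are equivalent to the strong second order sufficient condition and constraint nondegeneracy, both imposed with a positive spectral margin. Neither margin can be dropped in general.

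*Key words:* semidefinite programming; Hilbert–Schmidt operators; strong regularity; Aubin property; Lipschitz modulus.

*MSC Subject Classification:* 90C31, 90C48, 90C22, 49J53.

## 1. Introduction

Let $X$ and $Y_0$ be real Hilbert spaces. Let $\mathcal H$ be a separable real Hilbert space with a fixed orthogonal decomposition into finitely or countably many blocks. Write $\mathcal S$ for the space of block diagonal self-adjoint Hilbert–Schmidt operators on $\mathcal H$, with $\langle S,S'\rangle=\operatorname{Tr}(SS')$. Our subject is the problem

$$(P)\qquad \min_{x\in X} f(x)\quad\text{s.t.}\quad h(x)=0,\quad B+g(x)\succeq0 .$$

Throughout, $f:X\to\mathbb R$, $h:X\to Y_0$ and $g:X\to\mathcal S$ are twice continuously Fréchet differentiable, and $B\succeq0$ is a bounded block diagonal operator with finite spectrum. The choice $B=0$ covers constraints on covariance operators, and $B=I$ covers bounds on the operator norm. If all spaces are finite dimensional, $(P)$ is the usual nonlinear semidefinite program.

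Put $Y:=Y_0\times\mathcal S$, $Z:=X\times Y$, $G:=(h,g)$ and $K:=\{0\}\times\{S\in\mathcal S:B+S\succeq0\}$. For $\mu=(\zeta,\Gamma)\in Y$ let $L(x,\mu):=f(x)+\langle\mu,G(x)\rangle$. Given $r=(a,b)\in Z$, the canonically perturbed problem $(P_r)$ minimizes $f(x)-\langle a,x\rangle$ subject to $G(x)-b\in K$. Its Karush-Kuhn-Tucker (KKT) system is

$$\nabla_xL(x,\mu)=a,\qquad \mu\in\mathcal N_K(G(x)-b),\tag{1}$$

where $\mathcal N_K$ is the normal cone of convex analysis. Let $\operatorname{Sol}(r)$ be the set of solutions $p=(x,\mu)$ of (1). Their first components are the *stationary points* of $(P_r)$. We fix a KKT point $\bar p=(\bar x,\bar\zeta,\bar\Gamma)=(\bar x,\bar\mu)\in\operatorname{Sol}(0)$.

For nonlinear programming, the stability of (1) is described by the work of Robinson [18], Kojima [16], Jongen et al. [13, 14] and Dontchev and Rockafellar [9]. Sun [21] treated finite dimensional semidefinite programs. At a local minimizer satisfying Robinson's constraint qualification, he showed that strong regularity is equivalent to the strong second order sufficient condition with constraint nondegeneracy, to the nonsingularity of Clarke's Jacobian, and to several further conditions.

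Cui and Ding [6] extended such results to composite matrix problems. Chen et al. [5] added the Aubin property to Sun's list. Ma and Sun [17] used degree theory to prove that the Aubin property implies strong regularity at any KKT point, for all $C^2$-cone reducible sets. Related criteria are due to Gfrerer and Outrata [12] and Ouyang and Milzarek [19]. All of these results are finite dimensional. In function spaces, Dontchev and Malanowski [8] characterized Lipschitz stability of optimal controls under scalar inequality constraints, by conditions on the almost active constraints. We know of no such characterization for operator inequalities.

The aim of this paper is to establish Sun's theorem for $(P)$, without local optimality, a constraint qualification, or any compactness or Fredholm assumption on the derivatives. Three difficulties arise. Sun's conditions, read literally, no longer imply strong regularity (Example 3.1). Degree theory is unavailable. Morse indices may be infinite, so comparing them gives no information.

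We replace them by an order relation between the inverses of two extreme linearizations of (1). This relation characterizes strong regularity at every KKT point and yields the exact Lipschitz modulus. It also shows that strong regularity is equivalent to the local contractivity of a Newton iteration with one fixed operator.

Section 2 develops the required properties of the projector and of the linearized KKT operators. Section 3 introduces the second order and nondegeneracy conditions and proves the sufficiency results. Section 4 contains the converse implications and the main theorem, and Section 5 lists open questions.

## 2. Jacobian Properties

"Invertible" always means boundedly invertible. Operators on $\mathcal S$ or $Y$ are extended by zero to the larger spaces. Let $\Pi$ be the metric projector onto $\widehat K:=\{0\}\times K\subset Z$. Then (1) reads $p\in\mathcal N_{\widehat K}(\nabla L(p)-r)$, and the KKT points of $(P)$ are the zeros of

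$$F(p):=\nabla L(p)-\Pi(p+\nabla L(p))=\big(\nabla_xL(x,\mu),\;G(x)-\Pi_K(G(x)+\mu)\big).$$

By Weyl's theorem, every $A\in B+\mathcal S$ has countable spectrum. Hence it has an orthonormal eigenbasis $e_1,e_2,\dots$, which we choose with each vector in one block. Let $\lambda_i$ be the eigenvalues and write $S_{ij}:=\langle e_i,Se_j\rangle$. For $\theta\in[0,1]$ put

$$u_\theta(s,t):=\frac{s_++t_+}{|s|+|t|},\qquad u_\theta(0,0):=\theta .$$

This function is nondecreasing in each variable, positively homogeneous of degree zero, and continuous off the origin. It satisfies $s_+-t_+=u_\theta(s,t)(s-t)$.

We use the Hilbert–Schmidt case of the double operator integrals of Birman and Solomyak [3]. Let $A'\in B+\mathcal S$ have eigenvectors $e'_k$ and eigenvalues $\lambda'_k$. The rank one operators $e'_k\otimes e_i$ form an orthonormal basis of the space of all Hilbert–Schmidt operators. For a bounded function $\varphi$, take the operator that multiplies $e'_k\otimes e_i$ by $\varphi(\lambda'_k,\lambda_i)$, and let $\varphi[A',A]$ be its compression to $\mathcal S$.

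The operator $\varphi[A',A]$ is self-adjoint, and it depends on $\varphi$ linearly and monotonically. For continuous $\varphi$ it is norm continuous in $(A',A)$: this is clear for polynomials and follows in general by uniform approximation. For symmetric $\varphi$, $\varphi[A,A]$ is the *multiplier* $S_{ij}\mapsto\varphi(\lambda_i,\lambda_j)S_{ij}$.

Comparing the entries $\langle e'_k,\cdot\,e_i\rangle$ gives $A'_+-A_+=u_\theta[A',A](A'-A)$. In particular $A_+-B\in\mathcal S$. For $w=(x,y_0,S)\in Z$ put $A(w):=B+S$. Since $A-A_+\preceq0$ annihilates $A_+$, the variational inequality for projections gives $\Pi(w)=(0,0,A(w)_+-B)$. Therefore

$$\Pi(w')-\Pi(w)=u_\theta[A(w'),A(w)]\,(w'-w).\tag{2}$$

Let $\bar w:=\bar p+\nabla L(\bar p)$ and $\bar A:=A(\bar w)=B+g(\bar x)+\bar\Gamma$, so that $B+g(\bar x)=\bar A_+$. **From now on, $e_i$, $\lambda_i$ and matrix entries refer to $\bar A$.** For $\lambda_i$ near zero we have $|\lambda_i|\le\operatorname{dist}(\lambda_i,\operatorname{spec}B)\le\|(\bar A-B)e_i\|$. Consequently

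$$\tau(\varepsilon):=\Big(\sum_{|\lambda_i|\le\varepsilon}\lambda_i^2\Big)^{1/2}\to0\qquad(\varepsilon\downarrow0).\tag{3}$$

**Definition 2.1.** For $\varepsilon\ge0$, obtain $\lambda^\uparrow$ from $\lambda$ by replacing the eigenvalues in $[-\varepsilon,0]$ by zero. Obtain $\lambda^\downarrow$ by replacing those in $[0,\varepsilon]$ by zero. Let $V_\varepsilon^+$ and $V_\varepsilon^-$ be the multipliers with entries $u_1(\lambda_i^\uparrow,\lambda_j^\uparrow)$ and $u_0(\lambda_i^\downarrow,\lambda_j^\downarrow)$, respectively.

Clearly $0\preceq V_\varepsilon^-\preceq V_\varepsilon^+\preceq I$. The first lemma shows that these operators enclose all secants near $\bar w$.

**Lemma 2.1.** *Let $\varepsilon,\delta>0$. For all $w,w'$ sufficiently near $\bar w$,*

$$V_\varepsilon^--\delta I\preceq u_\theta[A(w'),A(w)]\preceq V_\varepsilon^++\delta I .$$

**Proof.** Put $\chi_\eta(s,t):=(1-(|s|+|t|)/\eta)_+$ and $\varphi_\eta:=(1-\chi_\eta)u_\theta$. Both are continuous, and

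$$0\le\varphi_\eta\le u_\theta\le\varphi_\eta+\chi_\eta\le1.$$

Take $\eta=\varepsilon$. If $|\lambda_i|+|\lambda_j|\ge\varepsilon$, both continuous bounds equal $u_\theta(\lambda_i,\lambda_j)$, which lies between the entries of $V^-_\varepsilon$ and $V^+_\varepsilon$. Otherwise those entries are $0$ and $1$. Thus $V_\varepsilon^-\preceq\varphi_\varepsilon[\bar A,\bar A]$ and $(\varphi_\varepsilon+\chi_\varepsilon)[\bar A,\bar A]\preceq V_\varepsilon^+$. Norm continuity gives the claim. □

The projector need not be Fréchet differentiable near $\bar w$. The following one-sided estimate will suffice.

**Lemma 2.2.** *Let $w\in Z$, $A:=A(w)$, $V:=u_\theta[A,A]$ and $\rho(E):=\Pi(w+E)-\Pi(w)-VE$.*

(a) *$\Pi$ is Gâteaux differentiable at $w$ if and only if $A$ is injective, and then $\Pi'(w)=V$.*

(b) *If $\dim\ker A\le1$, then every $v\in Z$ satisfies $\langle v,\rho(E)\rangle\ge-o(\|E\|)$, possibly after $v$ is replaced by $-v$.*

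**Proof.** Let $S\in\mathcal S$ have zero compression to $\ker A$. Since $0\le u_\theta-\varphi_\eta\le\chi_\eta\le1$,

$$\|(u_\theta-\varphi_\eta)[A',A]S\|^2\le\langle S,\chi_\eta[A',A]S\rangle .$$

As $A'\to A$, the right side tends to $\langle S,\chi_\eta[A,A]S\rangle$. This tends to zero as $\eta\downarrow0$, by dominated convergence. Hence $u_\theta[A',A]S\to VS$ as $A'\to A$.

By (2), this proves differentiability when $A$ is injective. If $e$ is a unit vector of $\ker A$ lying in one block, then $(A+t\,e\otimes e)_+=A_++t_+e\otimes e$, which is not differentiable at $t=0$. This proves (a).

For $S$ as above, (2) and self-adjointness give

$$\langle S,\rho(E)\rangle=\langle(u_\theta[A(w+E),A]-V)S,E\rangle=o(\|E\|).$$

This proves (b) for injective $A$. If $\ker A=\mathbb Re$ with $\|e\|=1$, write the $\mathcal S$-component of $v$ as $S+t\,e\otimes e$ with $\langle e,Se\rangle=0$. Choose the sign of $v$ so that $t\ge0$. With $A':=A(w+E)$, we have $\langle e\otimes e,\rho(E)\rangle=\langle e,(A'_+-\theta A')e\rangle\ge0$. □

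Next we describe some limits of the operators in Lemma 2.2. Fix $\varepsilon>0$ and put $\beta:=\{i:|\lambda_i|\le\varepsilon\}$. Consider the following data:

- a sequence $\nu$ with $\nu_i=\lambda_i$ for $i\notin\beta$ and $\nu_i$ between $0$ and $\lambda_i$ for $i\in\beta$;
- numbers $\omega_i\in[-1,1]$, indexed by $\Omega:=\{i:\nu_i=0\}$, of which at most one is zero;
- a number $\theta\in[0,1]$.

Let $U(\nu,\omega,\theta)$ be the multiplier with entries $u_\theta(\omega_i,\omega_j)$ on $\Omega\times\Omega$ and $u_\theta(\nu_i,\nu_j)$ elsewhere. We omit $\theta$ when no $\omega_i$ vanishes. Thus $V_\varepsilon^-=U(\lambda^\downarrow,-1)$ and $V_\varepsilon^+=U(\lambda^\uparrow,1)$.

**Lemma 2.3.** *There are $A_n\in B+\mathcal S$ with $\limsup\|A_n-\bar A\|\le\tau(\varepsilon)$ and $\dim\ker A_n\le1$ such that $u_\theta[A_n,A_n]\to U(\nu,\omega,\theta)$ strongly. If no $\omega_i$ vanishes, the $A_n$ are injective.*

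**Proof.** Let $A_n$ have eigenvectors $e_i$. Its eigenvalues are $\nu_i$ for $i\notin\Omega$. For $i\in\Omega$ they are $\omega_i/n$ if $i\le n$, and $2^{-i}\omega_i$ if $i>n$. This sequence differs from $\nu$ by $o(1)$ in $\ell^2$. The multipliers are bounded and converge entrywise, by homogeneity and by continuity off the origin. Hence they converge strongly. □

We turn to the linearized KKT operators. Put $H:=\nabla^2_{xx}L(\bar p)$, $J:=G'(\bar x)$,

$$M:=\nabla^2L(\bar p)=\begin{pmatrix}H&J^*\\J&0\end{pmatrix},\qquad C:=M+I .$$

For a bounded self-adjoint $V$ on $Z$ define

$$N(V):=C(I-V)-I,\qquad R(V):=(I-V)N(V)^{-1},$$

the latter when $N(V)$ is invertible. The adjoint $N(V)^*=M-VC$ is the Jacobian of $F$ at $\bar p$ with $V$ in place of $\Pi'$. If $V$ acts on $Y$, then

$$N(V)(d,z)=\big(Hd+J^*(I-V)z,\;Jd-Vz\big).\tag{4}$$

In that case $R(V)(a,b)$ is the solution $(d,y)$ of the linear system $Hd+J^*y=a$, $(I-V)(Jd-b)=Vy$.

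**Definition 2.2.** A pair $V_0\preceq V_1$ of bounded self-adjoint operators is *regular* if $N(V_0)$ and $N(V_1)$ are invertible and $R(V_0)\preceq R(V_1)$.

This relation is transitive. The next lemma is a variant of the antitonicity of the operator inverse; compare Behrndt et al. [2].

**Lemma 2.4.** (a) *If $N(V)$ or $N(V)^*$ is bounded below, then $N(V)$ is invertible. In that case $R(V)$ and $N(V)^{-1}C$ are self-adjoint.*

(b) *For $V_0\preceq V_1$ the following are equivalent:*

1. *the pair is regular;*
2. *$N$ is invertible on the line segment joining $V_0$ and $V_1$;*
3. *$N(V)$ is invertible whenever $V_0\preceq V\preceq V_1$, with uniformly bounded inverses.*

*If these hold, then $R(V_0)\preceq R(V)\preceq R(V_1)$ for all such $V$, and $(V_0-\delta I,V_1+\delta I)$ is regular for small $\delta>0$.*

**Proof.** (a) With $D:=I-V$ we have $N(V)=CD-I$ and $N(V)^*=DC-I$. The operator $D$ maps the kernel of the first injectively into that of the second, and $C$ does the reverse. An operator that is bounded below and has an injective adjoint is invertible. Self-adjointness follows from $DN(V)=N(V)^*D$ and $N(V)C=CN(V)^*$.

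(b) Each statement includes the invertibility of $N_0:=N(V_0)$. Let $S_0:=N_0^{-1}C$. For $V\succeq V_0$ put $\Delta:=V-V_0$ and $T(V):=\Delta^{1/2}S_0\Delta^{1/2}$. Since $N(V)=N_0(I-S_0\Delta)$, the operator $N(V)$ is invertible exactly when $I-T(V)$ is. In that case

$$N(V)^{-1}=\big(I+S_0\Delta^{1/2}(I-T(V))^{-1}\Delta^{1/2}\big)N_0^{-1},\tag{5}$$

$$R(V)-R(V_0)=(N_0^*)^{-1}\Delta N(V)^{-1}=(N_0^*)^{-1}\Delta^{1/2}(I-T(V))^{-1}\Delta^{1/2}N_0^{-1}.\tag{6}$$

The closure of the range of $\Delta^{1/2}$ reduces $T(V)$, and $T(V)$ vanishes on its orthogonal complement. So by (6), statement 1 is equivalent to

$$m:=\max\operatorname{spec}T(V_1)<1.\tag{7}$$

Statement 2 is also equivalent to (7), because $T(V_0+t(V_1-V_0))=tT(V_1)$.

Assume (7), and let $V_0\preceq V\preceq V_1$. By Douglas's lemma [11], $\Delta^{1/2}=(V_1-V_0)^{1/2}\Theta$ with $\|\Theta\|\le1$. Hence $T(V)=\Theta^*T(V_1)\Theta\preceq m_+I$, and (5) gives statement 3. Clearly 3 implies 2. Applying "2 implies 1" to $(V_0,V)$ and $(V,V_1)$ gives the order relations. Finally, the invertibility of $N_0$ and (7) survive small perturbations in norm. □

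## 3. Second Order and Nondegeneracy Conditions with a Margin

For $\varepsilon\ge0$ define

$$\mathcal L_\varepsilon:=\{0\}\times\{S\in\mathcal S:S_{ij}=0\text{ if }\lambda_i\le\varepsilon,\ \lambda_j\le\varepsilon\}\subset Y,$$

$$\operatorname{app}_\varepsilon:=\{d\in X:h'(\bar x)d=0,\ (g'(\bar x)d)_{ij}=0\text{ if }\lambda_i\le0,\ \lambda_j<-\varepsilon\},$$

$$Q_\varepsilon(d):=\langle d,Hd\rangle+2\sum_{\lambda_i>0,\ \lambda_j<-\varepsilon}\frac{|\lambda_j|}{\lambda_i}\,(g'(\bar x)d)_{ij}^2\ \in(-\infty,+\infty].$$

**Definition 3.1.** *Constraint nondegeneracy with margin $\varepsilon$*, written $\mathrm{ND}_\varepsilon$, means that $JX+\mathcal L_\varepsilon=Y$. The *strong second order sufficient condition with margin $\varepsilon$*, written $\mathrm{SSOSC}_\varepsilon$, means that $Q_\varepsilon(d)\ge c\|d\|^2$ on $\operatorname{app}_\varepsilon$ for some $c>0$.

Both conditions become weaker as $\varepsilon$ decreases. For $\varepsilon=0$ they are the conditions of Sun [21] at $\bar p$, and the series is the curvature term of Shapiro [20]. The margin is a spectral version of the almost active sets of [8].

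**Lemma 3.1.** *Suppose that $\mathrm{ND}_\varepsilon$ holds for some $\varepsilon>0$. There is $c$ such that*

$$\|\mu'-\mu\|\le c(\|x'-x\|+\|r'-r\|)$$

*whenever $(x,\mu)\in\operatorname{Sol}(r)$, $(x',\mu')\in\operatorname{Sol}(r')$, and $(x,\mu,x',b')$ is near $(\bar x,\bar\mu,\bar x,0)$. No bound on $\mu'$ or $a'$ is required.*

**Proof.** The projection of $(\zeta,\Gamma)$ onto $\mathcal L_\varepsilon$ has norm at most $\sqrt2\,\|\Gamma\bar A_+\|/\varepsilon$. The adjoint of a surjection is bounded below, so $\mathrm{ND}_\varepsilon$ gives

$$\|\mu'-\mu\|\le c_1\big(\|J^*(\mu'-\mu)\|+\|(\Gamma'-\Gamma)\bar A_+\|\big).\tag{8}$$

Let $S:=B+g(x)-b_{\mathcal S}$, where $b_{\mathcal S}$ is the $\mathcal S$-component of $b$, and define $S'$ likewise. From (1), $\Gamma S=\Gamma'S'=0$. Therefore

$$(\Gamma'-\Gamma)S'=\Gamma(S-S'),\qquad G'(x')^*(\mu'-\mu)=a'-a+\nabla_xL(x,\mu)-\nabla_xL(x',\mu).$$

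Both right sides are $O(\|x'-x\|+\|r'-r\|)$. Replacing $S'$ by $\bar A_+$ and $G'(x')$ by $J$ costs a small multiple of $\|\mu'-\mu\|$, which can be absorbed in (8). □

The next lemma is a second order necessary condition, obtained by the usual Schur complement reduction.

**Lemma 3.2.** *Let $(\bar x,\mu)\in\operatorname{Sol}(r)$, and suppose that $B+g(\bar x)-b_{\mathcal S}+\Gamma$ has eigenvectors $e_i$ with eigenvalues $\nu_i$. Let $c\ge0$, and suppose that $\bar x$ locally minimizes $f(x)-\langle a,x\rangle-c\|x-\bar x\|^2$ on the feasible set of $(P_r)$. For $\eta>0$ put*

$$\mathcal L:=\{0\}\times\{S:S_{ij}=0\text{ if }\nu_i,\nu_j\le\eta\}.$$

*If $JX+\mathcal L=Y$, then every $d$ with $Jd\in\mathcal L$ satisfies*

$$\langle d,\nabla_{xx}^2L(\bar x,\mu)d\rangle+2\sum_{\nu_i>\eta,\ \nu_j<0}\frac{|\nu_j|}{\nu_i}(g'(\bar x)d)_{ij}^2\ge2c\|d\|^2 .$$

**Proof.** Split $\mathcal H$ into the closed span of $\{e_i:\nu_i>\eta\}$ and its complement. Write $S(x):=B+g(x)-b_{\mathcal S}$ in the corresponding $2\times2$ form. Then $S_{11}(\bar x)\succeq\eta I$ and $S_{12}(\bar x)=0$.

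Put $\Phi:=S_{22}-S_{21}S_{11}^{-1}S_{12}$. The map $\Phi-\Phi(\bar x)$ is $C^2$ near $\bar x$, with values in the $(2,2)$ part of $\mathcal S$. Points near $\bar x$ with $h(x)=h(\bar x)$ and $\Phi(x)=\Phi(\bar x)$ are feasible for $(P_r)$, because $\Phi(\bar x)\succeq0$.

These equality constraints have a surjective derivative with kernel $J^{-1}\mathcal L$, and $(\zeta,\Gamma)$ is their multiplier. With $E:=g'(\bar x)d$,

$$\Phi''(\bar x)(d,d)=\big(g''(\bar x)(d,d)\big)_{22}-2E_{21}S_{11}(\bar x)^{-1}E_{12}.$$

The assertion is now the classical second order necessary condition for regular equality constraints. □

Let $R_X(V)$ be the compression of $R(V)$ to $X$. If $V$ acts on $Y$ and $(d,z)=N(V)^{-1}(a,0)$, then (4) gives

$$Jd=Vz,\qquad d=R_X(V)a,\qquad\langle a,R_X(V)a\rangle=\langle d,Hd\rangle+\langle Vz,(I-V)z\rangle .\tag{9}$$

If $V$ is a multiplier with entries $v_{ij}\in[0,1]$, then $Jd=Vz$ implies

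$$\langle Vz,(I-V)z\rangle=\sum_{v_{ij}>0}(v_{ij}^{-1}-1)(g'(\bar x)d)_{ij}^2.\tag{10}$$

**Proposition 3.1.** *Let $\varepsilon>0$.*

(a) *If $(V_\varepsilon^-,V_\varepsilon^+)$ is regular, then $\mathrm{ND}_\varepsilon$ holds.*

(b) *If the pair is regular and $\bar x$ is a local minimizer of $(P)$, then $R_X(V_\varepsilon^+)\succeq0$.*

(c) *If $\mathrm{SSOSC}_\varepsilon$ and $\mathrm{ND}_\varepsilon$ hold, then the pair is regular and $R_X(V_\varepsilon^+)\succeq0$.*

**Proof.** (a) The range of $V_\varepsilon^-$ lies in $\mathcal L_\varepsilon$. So the claim follows from (4) and the surjectivity of $N(V_\varepsilon^-)$.

(b) Take $V=V_\varepsilon^-$ in (9). Then $Jd\in\mathcal L_\varepsilon$. By (10), $\langle a,R_X(V)a\rangle$ is the left side of the inequality in Lemma 3.2, with $r=0$, $\mu=\bar\mu$ and $\eta=\varepsilon$. Taking $c=0$ there, we get $R_X(V_\varepsilon^+)\succeq R_X(V_\varepsilon^-)\succeq0$.

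(c) Let $V$ lie on the segment joining $V_\varepsilon^-$ and $V_\varepsilon^+$. Its entries do not exceed those of $V_\varepsilon^+$. Hence, by (10),

$$Jd=Vz\ \Longrightarrow\ d\in\operatorname{app}_\varepsilon\ \text{ and }\ \langle d,Hd\rangle+\langle Vz,(I-V)z\rangle\ge Q_\varepsilon(d)\ge c\|d\|^2.\tag{11}$$

On $\mathcal L_\varepsilon$ the entries of $V$ are at least $\varepsilon/(\varepsilon+\|\bar A\|_{\rm op})$. So $\mathrm{ND}_\varepsilon$ shows that $(d,z)\mapsto Jd-Vz$ maps onto $Y$.

Suppose that $N(V)(d_k,z_k)\to0$ for unit vectors $(d_k,z_k)$. By the open mapping theorem, we may change them by $o(1)$ so that $Jd_k=Vz_k$. Then (11) gives

$$c\|d_k\|^2\le\langle d_k,Hd_k+J^*(I-V)z_k\rangle\to0.$$

It follows that $Vz_k\to0$ and $J^*z_k\to0$. The adjoint of the above surjection is bounded below, so $z_k\to0$, a contradiction. By Lemma 2.4 the pair is regular, and (9) and (11) give $R_X(V_\varepsilon^+)\succeq0$. □

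Neither margin can be omitted in general.

**Example 3.1.** Let $\mathcal H$ be one infinite dimensional block, $B=0$ and $Y_0=\{0\}$. Let $D\in\mathcal S$ be positive semidefinite and injective.

(i) Take $X=\mathcal S$, $g(x)=x$ and $f(x)=\langle D,x\rangle+\frac\sigma2\|x\|^2$ with $\sigma\ge0$. The unique minimizer is $\bar x=0$, with $\bar\Gamma=-D$. Here $\mathrm{ND}_\varepsilon$ holds for every $\varepsilon$, and $\mathrm{SSOSC}_0$ holds because $\operatorname{app}_0=\{0\}$. Moreover, $F$ has the invertible Gâteaux derivative $M$ at $\bar p$. Yet for $\sigma=0$ the set $\operatorname{Sol}(a,0)$ is empty unless $D-a\succeq0$, and this fails for arbitrarily small $a$.

(ii) Take $X=\mathbb R$, $f(x)=x^2$, $g\equiv D$ and $\bar p=0$. Then $\mathrm{ND}_0$ and every $\mathrm{SSOSC}_\varepsilon$ hold, but $(P_r)$ is infeasible for arbitrarily small $r$.

Under Fredholm type assumptions, the margin comes for free.

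**Proposition 3.2.** *Suppose that $H$ is the sum of a coercive and a compact self-adjoint operator, and that $JX$ is closed and of finite codimension. If $\mathrm{ND}_0$ holds and $Q_0>0$ on $\operatorname{app}_0\setminus\{0\}$, then $\mathrm{ND}_\varepsilon$ and $\mathrm{SSOSC}_\varepsilon$ hold for some $\varepsilon>0$.*

**Proof.** As $\varepsilon\downarrow0$, the spaces $\mathcal L_\varepsilon$ increase to a dense subspace of $\mathcal L_0$. So their images eventually fill the finite dimensional space $Y/JX$.

Suppose that there are unit vectors $d_k\in\operatorname{app}_{1/k}$ with $Q_{1/k}(d_k)\le1/k$. Pass to a subsequence with weak limit $d$. Then $d\in\operatorname{app}_0$, and $Q_0(d)\le0$ by Fatou's lemma and weak lower semicontinuity. Thus $d=0$. The compact part of $H$ then contributes $o(1)$ to $\langle d_k,Hd_k\rangle\le1/k$, which contradicts coercivity. □

We now recall the stability notions. Let $\ell(p):=\nabla L(\bar p)+M(p-\bar p)$, and let $\operatorname{Sol}_\ell(r)$ be the solution set of $p\in\mathcal N_{\widehat K}(\ell(p)-r)$.

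**Definition 3.2.** The point $\bar p$ is *strongly regular* if $\operatorname{Sol}_\ell$ has a single-valued Lipschitz localization around $(0,\bar p)$. The mapping $\operatorname{Sol}$ has the *Aubin property* at $(0,\bar p)$ if there are $\kappa$ and a neighborhood $\mathcal V$ of $\bar p$ such that

$$\operatorname{Sol}(r)\cap\mathcal V\subset\operatorname{Sol}(r')+\kappa\|r-r'\|\,\mathbb B\quad\text{for all small }r,r',$$

where $\mathbb B$ is the closed unit ball. The infimum of these $\kappa$ is the modulus $\operatorname{lip}\operatorname{Sol}$.

**Remark 3.1.** We use the Lyusternik–Graves and Robinson theorems in Banach spaces [10, Sections 5E and 5F], in the following form. The mapping $\operatorname{Sol}$ has the Aubin property at $(0,\bar p)$ if and only if $\operatorname{Sol}_\ell$ has it, and the moduli agree. The same equivalence holds for the existence of a single-valued Lipschitz localization. If $\bar p$ is strongly regular and $\phi(p,q)$ is $C^1$ with $\phi(\cdot,\bar q)=\nabla L$, then for $q$ near $\bar q$ the inclusion $p\in\mathcal N_{\widehat K}(\phi(p,q))$ has exactly one solution near $\bar p$, and this solution is continuous in $q$.

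The contraction in the next proposition follows the midpoint method for semilinear equations of Dolph [7] and Amann [1].

**Proposition 3.3.** *Consider the following statements.*

(a) *$(V_\varepsilon^-,V_\varepsilon^+)$ is regular for some $\varepsilon>0$.*

(b) *For some neighborhood of $\bar p$, all convex combinations of Gâteaux derivatives of $F$ at points of that neighborhood are invertible, with uniformly bounded inverses.*

(c) *For some invertible $W$ and some equivalent Hilbert norm on $Z$, the map $p\mapsto p-W^{-1}F(p)$ is a contraction near $\bar p$.*

(d) *$F$ is a locally Lipschitz homeomorphism near $\bar p$, that is, a bi-Lipschitz map between open neighborhoods of $\bar p$ and $0$.*

(e) *$\bar p$ is strongly regular.*

*Then* (b) ⇔ (a) ⇒ (c) ⇒ (d) ⇒ (e). *In* (c) *one may take $W=N\big(\tfrac12(V_\varepsilon^-+V_\varepsilon^+)\big)^*$.*

**Proof.** By the chain rule, and by varying $\Gamma$ alone for the converse, $F$ is Gâteaux differentiable at $p$ exactly when $\Pi$ is so at $p+\nabla L(p)$. Writing $V$ for the latter derivative, we have

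$$F'(p)=N(V)^*+(I-V)(\nabla^2L(p)-M).\tag{12}$$

Under (a), fix $\delta>0$ such that $(V_\varepsilon^--\delta I,V_\varepsilon^++\delta I)$ is regular.

"(a) ⇒ (b)" By Lemmas 2.1 and 2.2, the operators $V$ in (12) lie between the members of this pair when $p$ is near $\bar p$. So do their convex combinations. The last term of (12) is uniformly small, and Lemma 2.4(b) applies.

"(b) ⇒ (a)" Let $c$ bound the inverses. Shrink the neighborhood so that $\|\nabla^2L(p)-M\|\le1/(2c)$ on it. By (3) and Lemma 2.3, for small $\varepsilon$ the operators $V_\varepsilon^\pm$ are strong limits of operators $V_n^\pm$ that occur in (12). The corresponding points $(\bar x,\bar\zeta,\bar\Gamma+A_n-\bar A)$ lie in the neighborhood. Thus

$$\|N((1-t)V_n^-+tV_n^+)^*v\|\ge\|v\|/(2c)\qquad(v\in Z,\ 0\le t\le1).$$

This inequality passes to the limit, and Lemma 2.4 gives (a).

"(a) ⇒ (c)" Put $V_m:=\frac12(V_\varepsilon^-+V_\varepsilon^+)$, $\Delta:=\frac12(V_\varepsilon^+-V_\varepsilon^-)+\delta I$ and $W:=N(V_m)^*$. The operator $T:=\Delta^{1/2}CW^{-1}\Delta^{1/2}$ is self-adjoint. For $|t|\le1$ the operator $N(V_m+t\Delta)$ is invertible, and hence so is $I-tT$. Therefore $\|T\|<1$.

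For $p,p'$ near $\bar p$, formula (2) and Lemma 2.1 give

$$F(p')-F(p)=N(V)^*(p'-p)+o(\|p'-p\|),\qquad V=V_m+\Delta^{1/2}\Theta\Delta^{1/2},\quad\|\Theta\|\le1.$$

Use the norm $\|v\|_*:=\|\Delta^{-1/2}Wv\|$. Since $W-N(V)^*=(V-V_m)C$,

$$\|v-W^{-1}N(V)^*v\|_*=\|\Theta T\Delta^{-1/2}Wv\|\le\|T\|\,\|v\|_* .$$

This proves (c).

"(c) ⇒ (d)" This follows from the contraction principle.

"(d) ⇒ (e)" We have $(x,\mu)\in\operatorname{Sol}(a,b)$ if and only if $p':=(x,\mu-b)$ satisfies $F(p')=(a-G'(x)^*b,\,b)$. For small $r$, the map $p'\mapsto F^{-1}(a-G'(x)^*b,\,b)$ sends a fixed small closed ball around $\bar p$ into itself. It has Lipschitz constant $O(\|b\|)$ and is Lipschitz in $r$. So its fixed point is unique and Lipschitz in $r$. Now use Remark 3.1. □

## 4. Equivalent Conditions and the Lipschitz Modulus

The central step is to pass from the Aubin property to the order relation. We join $V_\varepsilon^-$ to $V_\varepsilon^+$ by raising one eigenvalue at a time. This parallels the comparison of neighboring active sets in [14, 16].

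The graph of $\operatorname{Sol}_\ell$ is parameterized by $w=p+\ell(p)-r\in Z$, through $p=w-\Pi(w)$ and $r=\ell(p)-\Pi(w)$. The point $\bar w$ corresponds to $(0,\bar p)$. If $\Pi(w+E)-\Pi(w)=VE+\rho$, the increments satisfy

$$\Delta p=(I-V)E-\rho,\qquad\Delta r=N(V)E-C\rho,\qquad E=C\Delta p-\Delta r.\tag{13}$$

**Lemma 4.1.** *Suppose that $\operatorname{Sol}$ has the Aubin property at $(0,\bar p)$, and let $\kappa>\operatorname{lip}\operatorname{Sol}$. Then for all small $\varepsilon>0$ the pair $(V_\varepsilon^-,V_\varepsilon^+)$ is regular and $\|R(V_\varepsilon^\pm)\|\le\kappa$.*

**Proof.** Call a self-adjoint $V$ *admissible* if $\|(I-V)v\|\le\kappa\|N(V)v\|$ for all $v\in Z$. Since $v=C(I-V)v-N(V)v$, Lemma 2.4(a) shows that admissible operators satisfy

$$\|N(V)^{-1}\|\le1+\kappa\|C\|,\qquad\|R(V)\|\le\kappa.\tag{14}$$

Strong limits of admissible operators are admissible.

*Step 1.* We show that $V:=u_\theta[A(w),A(w)]$ is admissible if $w$ is near $\bar w$ and $\dim\ker A(w)\le1$. This is a coderivative type estimate.

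Fix $v$, with its sign chosen as in Lemma 2.2(b). Put $v_1:=(I-V)v$ and $v_2:=N(V)v$. Then $(I-V)v_2=N(V)^*v_1$ and $Cv_1-v_2=v$. So (13) gives

$$\langle v_2,\Delta p\rangle-\langle v_1,\Delta r\rangle=\langle v,\rho(E)\rangle\ge-o(\|E\|).$$

For small $t>0$, the Aubin property of $\operatorname{Sol}_\ell$ provides an increment with $\Delta r=tv_1$ and $\|\Delta p\|\le\kappa t\|v_1\|$. By (13), $E=O(t)$. Hence

$$t\|v_1\|^2\le\kappa t\|v_1\|\|v_2\|+o(t),$$

and so $\|v_1\|\le\kappa\|v_2\|$.

By (3) and Lemma 2.3, it follows that for small $\varepsilon$ every $U(\nu,\omega,\theta)$ is admissible. Fix such an $\varepsilon$.

*Step 2.* Let $V\preceq V'$ be admissible with $(1+\kappa\|C\|)\|C\|\|V'-V\|<1$. By (14), $N$ is invertible on the segment joining them, so the pair is regular. By transitivity, the endpoints of any nondecreasing norm continuous path of admissible operators form a regular pair.

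*Step 3.* Let $\nu^0$ be zero on $\beta$ and equal to $\lambda$ elsewhere. Put $U_0:=U(\nu^0,-1)$ and $U_\infty:=U(\nu^0,1)$. For $0\le t\le1$, consider the paths

$$U((1-t)\lambda^\downarrow+t\nu^0,\,-1),\qquad U((1-t)\nu^0+t\lambda^\uparrow,\,1).$$

Both are nondecreasing. Their entries on $\beta\times\beta$ are constant, equal to $0$ and $1$ respectively. For $j\notin\beta$, the function $u_\theta(\cdot,\lambda_j)$ is Lipschitz with constant $1/\varepsilon$. So both paths are norm continuous, and the pairs $(V_\varepsilon^-,U_0)$ and $(U_\infty,V_\varepsilon^+)$ are regular.

*Step 4.* Enumerate $\beta$. Let $U_k:=U(\nu^0,\omega)$, where $\omega$ equals $1$ on the first $k$ indices and $-1$ on the others.

To pass from $U_{k-1}$ to $U_k$, raise the $k$th coordinate of $\omega$ from $-1$ to $0$ with $\theta=0$. Next raise $\theta$ from $0$ to $1$. Then raise the same coordinate from $0$ to $1$. The only entries that change are the $k$th diagonal entry, which equals $\theta$, and entries of the form $u_\theta(s,\pm1)$, where $s$ is the moving coordinate. This path is nondecreasing and norm continuous. Hence every pair $(U_0,U_k)$ is regular.

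If $\beta$ is finite, the last $U_k$ is $U_\infty$. Otherwise $U_k\to U_\infty$ strongly, and by (14)

$$N(U_k)^{-1}-N(U_\infty)^{-1}=N(U_k)^{-1}C(U_k-U_\infty)N(U_\infty)^{-1}\to0\quad\text{strongly}.$$

Thus $R(U_k)\to R(U_\infty)$ strongly, and $R(U_0)\preceq R(U_\infty)$. Transitivity and (14) finish the proof. □

The next two notions follow Kojima [16] and Bonnans and Shapiro [4].

**Definition 4.1.** The point $\bar x$ is *strongly stable* if the following holds for every $C^2$ family $(f(x,q),G(x,q))$, with $q$ in a Banach space, that reduces to $(f,G)$ at $\bar q$. There is a neighborhood of $\bar x$ in which, for $q$ near $\bar q$, the perturbed problem has a unique stationary point, and this point is continuous in $q$.

**Definition 4.2.** *Uniform second order growth* (for canonical perturbations) holds at $\bar x$ if there are $c>0$ and a neighborhood $\mathcal V$ of $\bar x$ with the following property. For all small $r$, every stationary point $x_r\in\mathcal V$ of $(P_r)$ and every feasible point $x\in\mathcal V$ of $(P_r)$ satisfy

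$$f(x)-\langle a,x\rangle\ge f(x_r)-\langle a,x_r\rangle+c\|x-x_r\|^2 .$$

The perturbation argument in the next proof is standard in finite dimensions; see [4, 15].

**Lemma 4.2.** *If $\mathrm{ND}_\varepsilon$ holds for some $\varepsilon>0$, then $\bar x$ is strongly stable if and only if $\bar p$ is strongly regular.*

**Proof.** Let $\bar p$ be strongly regular. A KKT point $(x,\mu)$ for the parameter $q$ belongs to $\operatorname{Sol}(r)$ with

$$r=\big(\nabla_xL(x,\mu),\,G(x)-G(x,q)\big).$$

As $(x,q)\to(\bar x,\bar q)$, we have $b\to0$ and $\|r\|=o(1)(1+\|\mu\|)$. So Lemma 3.1 forces $\mu\to\bar\mu$, and strong stability follows from Remark 3.1.

Conversely, let $\bar x$ be strongly stable. By Lemma 3.1, $\operatorname{Sol}(r)$ contains points that tend to $\bar p$ as $r\to0$. It therefore suffices to prove an estimate $\|p'-p\|\le c\|r'-r\|$ on the graph of $\operatorname{Sol}$ near $(0,\bar p)$.

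If there is no such estimate, there are distinct $p_k\in\operatorname{Sol}(r_k)$ and $p'_k\in\operatorname{Sol}(r'_k)$, with $p_k,p_k'\to\bar p$ and $r_k,r_k'\to0$, such that $\|r'_k-r_k\|=o(\|p'_k-p_k\|)$. Put $d_k:=x'_k-x_k$. Lemma 3.1 gives

$$d_k\ne0,\qquad\|\mu_k'-\mu_k\|=O(\|d_k\|),\qquad\|r'_k-r_k\|=o(\|d_k\|).$$

Hence there are linear maps $\Lambda_k:X\to Y$ and self-adjoint operators $P_k$ on $X$, tending to zero in norm, with

$$\Lambda_kd_k=b_k-b_k',\qquad P_kd_k=a_k-a_k'-\Lambda_k^*(\mu_k'-\mu_k).$$

Both $p_k$ and $p'_k$ are KKT points of

$$\min\ f(x)-\langle a_k+\Lambda_k^*\mu_k,x\rangle+\tfrac12\langle x-x_k,P_k(x-x_k)\rangle\quad\text{s.t.}\quad G(x)-b_k+\Lambda_k(x-x_k)\in K .$$

This contradicts strong stability for the family of all quadratic perturbations of $f$ and affine perturbations of $G$. □

**Lemma 4.3.** (a) *If, for some $\varepsilon>0$, the pair $(V_\varepsilon^-,V_\varepsilon^+)$ is regular and $R_X(V_\varepsilon^+)\succeq0$, then uniform second order growth holds.*

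(b) *If uniform second order growth holds and $\mathrm{ND}_\varepsilon$ holds for some $\varepsilon>0$, then $\mathrm{SSOSC}_\varepsilon$ holds for all small $\varepsilon>0$.*

**Proof.** (a) Let $V:=V_\varepsilon^++\delta I_Y$ with $\delta>0$ small. By Lemma 2.4, $N(V)$ is invertible and $R_X(V)\succeq0$. Given $d\in X$, apply (9) with $z=V^{-1}Jd$ and $a=Hd+J^*(I-V)z$. Since $\|R_Xa\|^2\le\|R_X\|\langle a,R_Xa\rangle$, there is $c_1>0$ with

$$\langle d,Hd\rangle+\langle Jd,(V^{-1}-I)Jd\rangle\ge c_1\|d\|^2\qquad(d\in X).\tag{15}$$

Let $(x_r,\mu_r)\in\operatorname{Sol}(r)$ with $(x_r,r)$ near $(\bar x,0)$. By Proposition 3.1(a) and Lemma 3.1, $\mu_r$ is near $\bar\mu$. Put $y_r:=G(x_r)-b$ and $z_r:=y_r+\mu_r$.

The function $\psi(z):=\max_{y\in K}\{\langle z,y\rangle-\frac12\|y\|^2\}$ has gradient $\Pi_K$. So Lemma 2.1 gives, for small $E\in Y$,

$$\psi(z_r+E)\le\psi(z_r)+\langle y_r,E\rangle+\tfrac12\langle E,VE\rangle .$$

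Let $x$ be feasible for $(P_r)$ and near $\bar x$. Put $d:=x-x_r$ and $y:=G(x)-G(x_r)$. Bound the left side from below using the point $y_r+y\in K$, and take $E=V^{-1}y$. This yields

$$-\langle\mu_r,y\rangle\ge\tfrac12\langle y,(V^{-1}-I)y\rangle .$$

The objective values of $(P_r)$ at $x$ and $x_r$ differ by

$$L(x,\mu_r)-L(x_r,\mu_r)-\langle a,d\rangle-\langle\mu_r,y\rangle\ge\tfrac12\langle d,Hd\rangle+\tfrac12\langle Jd,(V^{-1}-I)Jd\rangle-o(1)\|d\|^2,$$

where $o(1)\to0$ as the neighborhoods shrink. Now use (15).

(b) As in Sun [21, Lemma 4.1], we perturb to strict complementarity. Let $c$ be the growth constant. Put $\nu_i:=2^{-i}\varepsilon$ if $-\varepsilon\le\lambda_i\le0$, and $\nu_i:=\lambda_i$ otherwise. Define

$$\Gamma:=\sum_{\nu_i<0}\nu_i\,e_i\otimes e_i,\quad\mu:=(\bar\zeta,\Gamma),\quad a:=\nabla_xL(\bar x,\mu),\quad b:=\Big(0,-\!\!\sum_{-\varepsilon\le\lambda_i\le0}\!\!\nu_i\,e_i\otimes e_i\Big).$$

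Then $(\bar x,\mu)\in\operatorname{Sol}(r)$, and by (3) we have $r\to0$ and $\mu\to\bar\mu$ as $\varepsilon\downarrow0$. Take $\varepsilon$ so small that $\mathrm{ND}_\varepsilon$ holds, the growth inequality applies, and $\|\nabla^2_{xx}L(\bar x,\mu)-H\|\le c$.

Let $d\in\operatorname{app}_\varepsilon$ and $E:=g'(\bar x)d$. For $0<\eta\le\varepsilon$, let $E^\eta$ be the part of $E$ on the pairs with $\nu_i,\nu_j\le\eta$. No $\nu_i$ is zero, and $E_{ij}=0$ when $\nu_i,\nu_j<0$. So $E^\eta\to0$ as $\eta\downarrow0$.

By $\mathrm{ND}_\varepsilon$ and the open mapping theorem, $(0,E^\eta)=Jd^\eta+(0,S^\eta)$ with $(0,S^\eta)\in\mathcal L_\varepsilon$ and $(d^\eta,S^\eta)\to0$. The space $\mathcal L$ of Lemma 3.2 contains $\mathcal L_\varepsilon$ and $J(d-d^\eta)$. Hence

$$\langle d-d^\eta,H(d-d^\eta)\rangle+2\sum_{\nu_i>\eta,\ \lambda_j<-\varepsilon}\frac{|\lambda_j|}{\nu_i}(E+S^\eta)_{ij}^2\ge c\|d-d^\eta\|^2 .$$

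Terms with $\lambda_i\le0$ vanish. In those with $0<\lambda_i\le\varepsilon$ we have $S^\eta_{ij}=0$. Those with $\lambda_i>\varepsilon$ have bounded weights. Letting $\eta\downarrow0$ therefore gives $Q_\varepsilon(d)\ge c\|d\|^2$. □

We can now collect the results.

**Theorem 4.1.** *Let $\bar p=(\bar x,\bar\mu)$ be any KKT point of $(P)$, under the standing assumptions of Section 1. The following are equivalent.*

(a) *For some $\varepsilon>0$, the operators $N(V_\varepsilon^\pm)$ are invertible and $R(V_\varepsilon^-)\preceq R(V_\varepsilon^+)$.*

(b) *All convex combinations of Gâteaux derivatives of $F$ at points of some neighborhood of $\bar p$ are invertible, with uniformly bounded inverses.*

(c) *$\bar p$ is strongly regular.*

(d) *$\operatorname{Sol}$ has the Aubin property at $(0,\bar p)$.*

(e) *$\bar x$ is strongly stable, and $\mathrm{ND}_\varepsilon$ holds for some $\varepsilon>0$.*

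(f) *$F$ is a locally Lipschitz homeomorphism near $\bar p$.*

(g) *For some invertible $W$ and some equivalent Hilbert norm, $p\mapsto p-W^{-1}F(p)$ is a contraction near $\bar p$.*

*When they hold,*

$$\operatorname{lip}\operatorname{Sol}=\lim_{\varepsilon\downarrow0}\ \max\big\{\|R(V_\varepsilon^-)\|,\ \|R(V_\varepsilon^+)\|\big\}.\tag{16}$$

*Furthermore, the following three statements are equivalent to one another.*

(h) *$\bar x$ is a local minimizer of $(P)$, and* (a)–(g) *hold.*

(i) *$\mathrm{SSOSC}_\varepsilon$ and $\mathrm{ND}_\varepsilon$ hold for some $\varepsilon>0$.*

(j) *Uniform second order growth holds at $\bar x$, and $\mathrm{ND}_\varepsilon$ holds for some $\varepsilon>0$.*

**Proof.** Proposition 3.3 gives (b) ⇔ (a) ⇒ (g) ⇒ (f) ⇒ (c). Remark 3.1 gives (c) ⇒ (d), and Lemma 4.1 gives (d) ⇒ (a). Statement (e) is equivalent to these by Proposition 3.1(a) and Lemma 4.2.

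To prove (16), write $m(\varepsilon)$ for the maximum. Lemma 4.1 shows that the pair is regular for all small $\varepsilon$, and that $\limsup_{\varepsilon\downarrow0}m(\varepsilon)\le\operatorname{lip}\operatorname{Sol}$.

For the reverse inequality, fix such an $\varepsilon$ and a small $\delta>0$. For two points of the graph of $\operatorname{Sol}_\ell$ near $(0,\bar p)$, use (13) with the secant operator $V$ of (2), so that $\rho=0$. Then $\Delta p=R(V)\Delta r$. By Lemmas 2.1 and 2.4,

$$R(V_\varepsilon^--\delta I)\preceq R(V)\preceq R(V_\varepsilon^++\delta I).$$

The norm of a self-adjoint operator lying between two others is at most the larger of their norms. Letting $\delta\downarrow0$ and using Remark 3.1, we obtain $\operatorname{lip}\operatorname{Sol}\le m(\varepsilon)$.

Next, (h) ⇒ (j) follows from Proposition 3.1(a), (b) and Lemma 4.3(a). The implication (j) ⇒ (i) is Lemma 4.3(b). Finally, assume (i). Proposition 3.1(c) gives (a), and Lemma 4.3(a) with $r=0$ shows that $\bar x$ is a local minimizer. This is (h). □

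**Remark 4.1.** Suppose that all spaces are finite dimensional. Then $V_\varepsilon^\pm=V_0^\pm$ for small $\varepsilon$, so (a) and (16) involve just two matrices. Statement (b) says that every element of Clarke's Jacobian of $F$ at $\bar p$ is nonsingular.

The theorem then returns the equivalence of conditions (a)–(f) of Sun [21, Theorem 4.1], with growth taken for canonical perturbations. It also shows that his (b), (c), (e) and (f) remain equivalent at every stationary point, a matter raised at the end of [21]. In this case our (c) ⇔ (d) is due to Chen et al. [5] at minimizers and to Ma and Sun [17] in general.

Sun's other conditions involve determinants or the directional derivative of $F$ at $\bar p$. The former are not defined in our setting, and Example 3.1(i) shows that the latter does not decide strong regularity.

**Remark 4.2.** The limit in (16) cannot be replaced by the value at $\varepsilon=0$. In Example 3.1(i) with $\sigma>0$, the solution of $(P_{(a,0)})$ is $(a-D)_+/\sigma$, so $\operatorname{lip}\operatorname{Sol}\ge1/\sigma$. On the other hand, $\|R(V_0^\pm)\|=\|M^{-1}\|\le1+\sigma$.

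Nor can the order relation in (a) be replaced by equality of Morse indices. Take $f(t,y)=\pm t^2-\|y\|^2$ on $\mathbb R\times\ell^2$, with the constraint $t\ge0$ and $\bar p=0$. For either sign, both $N(V_\varepsilon^\pm)$ are invertible, and the Hessian has infinite index on $\{t=0\}$ and on the whole space. Only the plus sign gives strong regularity.

## 5. Conclusions

For Hilbert–Schmidt semidefinite constraints, we have shown that strong regularity of any KKT point is decided by an order relation between two explicit operators, and that these operators determine the Lipschitz modulus. At local minimizers the relation becomes Sun's pair of conditions with a positive margin.

Two extensions remain open. The finite spectrum of $B$ was used to obtain eigenbases and the estimate (3). If the spectrum of $B$ accumulates at zero, (3) can fail, and we do not know the correct necessary condition. It would also be useful to treat pointwise matrix inequalities in $L^\infty$, where the norm in which the data are smooth differs from the norm of the second order condition.
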